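# A short proof of the running time bound for the adaptive epsilon-constraint method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laumanns, Thiele and Zitzler showed that their adaptive epsilon-constraint method generates a Pareto front of $k$ points with $O(k^{m-1})$ calls of an exact lexicographic optimizer, for any fixed number $m\ge 2$ of objectives. This paper gives a short, self-contained proof for the same algorithm. A single invariant shows both that every accepted solution is Pareto-optimal and that no Pareto-optimal objective vector is lost. The bound $(k+1)^{m-1}$ follows because each call uses up a different grid point, and an example shows that it is attained. For a variant with lower constraints only, the same bound is proved in four sentences.

*Keywords:* Multiple objective optimization; Pareto front; Epsilon-constraint method; Running time analysis

## 1. Introduction

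A finite Pareto front can be generated by repeatedly optimizing one objective under bounds on the others, an approach that goes back to Haimes, Lasdon and Wismer [3]. Its cost depends on how the bounds are chosen. Laumanns, Thiele and Zitzler [7] take them from the solutions already found. Their main theorem states that, with an exact optimizer, $O(k^{m-1})$ subproblems then suffice for $m$ objectives and $k$ Pareto-optimal objective vectors.

Several related schemes exist. The method was refined by its authors [6] and by Kirlik and Sayın [4]. Özlen and Azizoğlu [9] obtained a bound of the same order for a recursive algorithm for integer programs, and Lokman and Köksalan [8] gave two further algorithms. Our account of these four papers relies on the review in [2]. Better bounds are known for methods that maintain a non-redundant description of the region still to be searched. Dächert and Klamroth [2] need only linearly many subproblems for $m=3$. Klamroth, Lacour and Vanderpooten [5] need $O(k^{\lfloor m/2\rfloor})$ in general, using results from computational geometry such as [1]. These analyses require a structure theory of the search region. They also concern different algorithms, so they do not imply the theorem of [7], for which we know of no proof other than the original.

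The purpose of this paper is to give a simpler proof of that theorem. It uses no lemmas or outside results, and it allows ties between objective values and infinite decision spaces. Two ideas are retained from [7]: the order of the grid cells keeps dominated solutions out, and the final grid limits the number of calls. The idea of tracking the points not yet weakly dominated by a known solution is familiar as the *search region* of [2,5]. Our contribution is to derive both halves of correctness from one invariant of this kind, and to replace the reasoning about successive partitions by an injection from calls to grid points.

## 2. Problem scenario

All objectives are maximized, and $m\ge2$. For vectors, the relations $\ge$ and $>$ are required in every component.

**Definition 1** (*Pareto optimality*). Let $f=(f_1,\dots,f_m):X\to\mathbb R^m$. A decision vector $y\in X$ *covers* $x\in X$ if $f(y)\ge f(x)$. It *dominates* $x$, written $y\succ x$, if in addition $f(y)\neq f(x)$. The undominated elements of $X$ are *Pareto-optimal* and form the set $X^*$. The *Pareto front* is $F^*=f(X^*)$.

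We write $g=(f_2,\dots,f_m)$ for the constrained objectives, and

$$(\epsilon,\epsilon']=\{v\in(-\infty,\infty]^{m-1}:\ \epsilon<v\le\epsilon'\}.$$

Infinite components are allowed, so a nonempty box always contains its upper corner. As in [7], the procedure $\mathit{opt}(f,\epsilon,\epsilon')$ addresses the problem

$$\operatorname{lex\,max}\ f(x)\quad\text{subject to}\quad g(x)\in(\epsilon,\epsilon'],\quad x\in X. \tag{1}$$

We call it *exact* if it returns an optimum whenever (1) is feasible, and *null* otherwise. Following [7], running time is measured by the calls of *opt*, each of which takes time at most $T$.

**Definition 2** (*Grid*). For a finite set $P\subseteq X$, the *grid values* of objective $j\in\{2,\dots,m\}$ are the elements of $f_j(P)\cup\{-\infty,\infty\}$. A *grid point* has a grid value in each component. A *cell* is a box $(\epsilon,\epsilon']$ such that $\epsilon_j<\epsilon'_j$ are consecutive grid values for every $j$.

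The cells partition $(-\infty,\infty]^{m-1}$. Because the bounds of a cell $(\epsilon,\epsilon']$ are consecutive, every $y\in P$ satisfies

$$g(y)>\epsilon\quad\Longrightarrow\quad g(y)\ge\epsilon'. \tag{2}$$

## 3. The method and the drawbacks of its original proof

Algorithm 1 is the adaptive method [7, Algorithm 2], written without its index arithmetic. Section 5.3 verifies that the two formulations make exactly the same calls. The set $P$ holds the accepted solutions, $Q$ is the searched region, and cells always refer to the current $P$.

**Algorithm 1.** Adaptive epsilon-constraint method

```
 1: P := ∅;  Q := ∅
 2: while some cell is not contained in Q do
 3:    among these cells, choose (ε, ε′] with (ε_m, …, ε_2)
          lexicographically largest
 4:    x := opt(f, ε, ε′)
 5:    if x = null or some y ∈ P dominates x then
 6:       u := ε′                        {reject}
 7:    else
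 8:       u := g(x);  P := P ∪ {x}       {accept}
 9:    end if
10:    Q := Q ∪ (ε, u]
11: end while
Output: P
```

The proof in [7] consists of three separate arguments. The first bounds the number of calls by following the subdivision of the regions. The second excludes dominated solutions by following the cell counter and its resets. The third excludes missing solutions by a contradiction at termination.

The last two arguments both presuppose that a searched region contains no undiscovered Pareto-optimal objective vector. This is not proved there, and it would be false for arbitrary boxes.

**Example 1.** Let $X=\{x,y,z\}$ with $f(x)=(2,1,1)$, $f(y)=(3,1,3)$ and $f(z)=(1,2,1)$, and let $P=\{y\}$. On the box $(0,2]\times(0,2]$ the optimizer returns $x$, which $y$ dominates. Discarding this box would lose the Pareto-optimal solution $z$.

The box in the example is not a cell, and it violates (2).

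## 4. A new, short proof

The idea is to establish the missing statement first, and for all decision vectors rather than only the Pareto-optimal ones. In this form it follows directly from (2), whatever the order of the cells, and it makes the remaining steps immediate.

**Theorem 1** (Laumanns, Thiele and Zitzler [7]). *Let the Pareto front have $k<\infty$ elements, and let opt be exact. Then Algorithm 1 stops after at most $(k+1)^{m-1}$ calls of opt, and $f$ maps its output bijectively onto $F^*$. In particular, for fixed $m$ its running time is $O(k^{m-1}\cdot T)$.*

**Proof.** Every iteration preserves the invariant

$$\text{each } z\in X \text{ with } g(z)\in Q \text{ is covered by an element of } P. \tag{3}$$

Indeed, let $g(z)\in(\epsilon,u]$. Then $z$ is feasible in line 4, so $x\ne\mathit{null}$ and $f_1(x)\ge f_1(z)$. If $x$ is accepted, it covers $z$, because $g(x)=u\ge g(z)$. Otherwise some $y\in P$ dominates $x$. Then $g(y)\ge g(x)>\epsilon$, so $g(y)\ge\epsilon'\ge g(z)$ by (2), and $y$ covers $z$.

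Suppose that line 4 returns $x$ and that some $z\in X$ dominates $x$. The cell of $g(z)$ has lower corner $\ge\epsilon$, and it is not the chosen cell, since $x$ is lexicographically optimal there. By line 3 it lies in $Q$. By (3), some element of $P$ covers $z$ and so dominates $x$, and $x$ is rejected. Hence $P\subseteq X^*$ throughout.

Every $u$ therefore lies in the set $\prod_{j=2}^m\bigl(f_j(X^*)\cup\{\infty\}\bigr)$, which has at most $(k+1)^{m-1}$ elements. The boxes forming $Q$ have grid points as corners, so $Q$ is a union of cells and is disjoint from the chosen cell. Thus $u$ is outside $Q$ before line 10 and inside it afterwards, and no $u$ occurs twice. This bounds the number of calls and shows that no objective vector is accepted twice.

At termination $Q$ contains every cell, so by (3) each $z\in X^*$ is covered by some $y\in P$. As $z$ is Pareto-optimal, $f(y)=f(z)$. □

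## 5. Supplementary results

This section shows that the bound is attained, treats a variant of the method, and compares Algorithm 1 with the published pseudo-code.

### 5.1. A worst-case problem

**Proposition 1.** *For all $k\ge1$ and $m\ge2$ there is a problem with $|F^*|=k$ on which Algorithm 1, with an exact optimizer, makes exactly $(k+1)^{m-1}$ calls.*

**Proof.** Let $X=\{1,\dots,k\}$ and $f(t)=(-t,t,\dots,t)$, so that all $k$ decision vectors are Pareto-optimal. Put $a_0=-\infty$ and $a_t=t$ for $t\geq 1$. By induction, iteration $t\le k$ chooses the top cell $(a_{t-1},\infty]^{m-1}$, accepts $t$, and adds $(a_{t-1},a_t]^{m-1}$ to $Q$. After these iterations there are $(k+1)^{m-1}$ cells, of which exactly $k$ lie in $Q$. Each of the others contains no feasible point and costs one further call. □

For $m\ge3$, the smaller bounds of [2,5] therefore do not hold for this algorithm.

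### 5.2. A variant with lower constraints only

If one asks only for *some* scheme with the bound of Theorem 1, then the set $Q$, the order of the cells and the dominance test can all be dropped. It suffices to omit the upper constraints. One-sided subproblems are standard (see, e.g., [4,8,9]), and no novelty is claimed for their use.

**Algorithm 2.** One-sided variant

```
1: P := ∅
2: while some cell has a lower corner ε not yet used in line 3 do
3:    x := opt(f, ε, (∞, …, ∞))
4:    if x ≠ null then P := P ∪ {x}
5: end while
Output: P
```

**Proposition 2.** *If $|F^*|=k<\infty$ and opt is exact, then Algorithm 2 stops after at most $(k+1)^{m-1}$ calls with $f(P)=F^*$.*

**Proof.** A decision vector dominating an answer in line 3 would be feasible and lexicographically better, so $P\subseteq X^*$. The corners used are therefore distinct elements of $\prod_{j=2}^m\bigl(f_j(X^*)\cup\{-\infty\}\bigr)$, which gives the bound. Given $z\in X^*$, let $(\epsilon,\epsilon']$ be the final cell containing $g(z)$. Since $z$ was feasible for the call at $\epsilon$, that call returned some $y\in P$ with $f_1(y)\ge f_1(z)$ and, by (2), $g(y)\ge\epsilon'\ge g(z)$, whence $f(y)=f(z)$. □

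### 5.3. Implementation notes

The pseudo-code in [7] keeps the grid values in sorted lists. It differs from Algorithm 1 in three details of bookkeeping, none of which changes the sequence of calls.

First, it numbers the cells in the lexicographic order of line 3 and scans them downwards. It skips cells contained in $Q$ and restarts after each acceptance. Every cell passed in a scan was already in $Q$ or has just been added to it. Hence each call is made on the highest cell not contained in $Q$, and the run ends when there is none.

Second, it uses closed boxes to store $Q$ and to test containment, although its subproblems are the half-open ones in (1). If a cell lies in the union of the stored half-open boxes, its closure lies in the union of their closures. Conversely, if the closed test succeeds, some stored closed box contains an interior point of the cell. The corners of that box are grid points, so its half-open version contains the whole cell. The two tests thus agree.

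Third, it keeps repeated grid values, which create empty boxes with $\epsilon_j=\epsilon'_j<\infty$ for some $j$. The closed box $[\epsilon,\epsilon']$ is then a face of the next closed box in direction $j$. That box has a higher number and so already lies in $Q$. The empty box is therefore skipped without a call.

## 6. Conclusion

For a finite Pareto front and an exact optimizer, the analysis of the adaptive epsilon-constraint method reduces to one invariant: every decision vector in the searched region is covered by a known solution. Applied at a call, the invariant keeps dominated solutions out. Applied at termination, it shows that the front is complete. Each call adds a new grid point to the searched region, which gives the exact worst case of $(k+1)^{m-1}$ calls. Like the original theorem, the result makes no claim about approximation quality when the optimizer is a heuristic.
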